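\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[title]{appendix}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\du}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{The exact regret of maximum likelihood empirical Bayesian prediction of independent Poisson observables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the prediction of $d$ independent Poisson observables under the Kullback--Leibler (K--L) loss when the means are drawn from a prior that is estimated by nonparametric maximum likelihood. Let $r$ and $s$ be the past and future exposures. For every prior with a gamma tail of rate $\alpha$, the regret per coordinate is shown to be
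$$-\sum_{j\ge1}\log\big(1-d^{-j\omega r/(r+s)}\big),\qquad \omega=\frac{\sqrt{\alpha(r+\alpha)}}{r\operatorname{arsinh}\sqrt{\alpha/r}},$$
up to a factor $1+o(1)$ and an additive $o(1)$, uniformly in $s$. Consequently, the method loses to the Jeffreys prior once $s/r$ exceeds an explicit multiple of $\log d$, although the empirical Bayes model is true. The formula comes from a structure theorem for the estimated prior: on the scale $2\sqrt\lambda$, its atoms locally form a lattice with spacing $2\pi/\sqrt{\omega r\log d}$.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} Predictive distribution; Kullback--Leibler loss; Empirical Bayes; Nonparametric maximum likelihood; Gauss quadrature

\section{Introduction}

When many similar counts are to be predicted, the empirical Bayes approach estimates a prior from all of them and then uses it as if it were known. The result is a predictive distribution $q(y;x)$ for the future counts $y$ given the past counts $x$. This study determines what the estimation of the prior costs, as a function of how far ahead one predicts.

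For example, an insurer may hold one year of claim counts for a large portfolio and need the distribution of each client's claims over the next ten years. Ten years of claims reveal finer features of the prior than one year does. An estimated prior can therefore fit the past very well and still predict badly.

We assume that, given $\lambda=(\lambda_1,\dots,\lambda_d)$, the variables
$$x_i\sim\Po(r\lambda_i),\qquad y_i\sim\Po(s\lambda_i),\qquad i=1,\dots,d,$$
are independent, with known exposures $r,s>0$. We write $\Po(k\mid\mu)=e^{-\mu}\mu^k/k!$, and $D(p,q)$ for the K--L divergence from $p$ to $q$. As in \cite{aitchison}, the risk of $q$ is $\E\big(D(p(y\mid\lambda),q(y;x))\mid\lambda\big)$.

The usual benchmark is the Bayesian predictive distribution $p_{\mathrm J}$ based on the Jeffreys prior. It is dominated by those based on the shrinkage priors of \cite{komaki04,komaki06} and \cite{likomaki}. \cite{li} proved that $p_{\mathrm J}$ is minimax within a factor $1.04$. He also constructed empirical Bayesian predictive distributions, from the gamma priors $\Gamma(1/2,\alpha)$ and moment estimators of $\alpha$, that dominate $p_{\mathrm J}$ for $d\ge3$ and every $s$. He asked how the comparison turns out when the hyperparameter is chosen by maximum likelihood.

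We take up the nonparametric form of this question, in which the likelihood is maximized over all priors \citep{kw,robbins}. This estimator is the standard tool of nonparametric empirical Bayes. Its basic properties are due to \cite{simar} and \cite{lindsay83}. For estimating the means it has optimal or nearly optimal regret \citep{pw21,jpw,shenwu}. It is always discrete, which has motivated smoothed versions \citep{lairdlouis,kim}. Bounds of order $\log d$ on the number of atoms follow from \cite{simar} for Poisson mixtures and were obtained by \cite{pw20} for other mixtures. To our knowledge, neither the asymptotic arrangement of the atoms nor their cost in prediction has been determined.

We determine both. The estimated prior is, up to $O(\log\log d)$ atoms in the relevant range, as sparse as a Gauss quadrature rule of the same accuracy. This forces its atoms onto a local lattice, and the regret becomes the mean of the logarithm of a theta function, which has a closed form. Several ingredients come from earlier work. Gauss quadrature was used for mixtures by \cite{lindsay89} and \cite{wuyang}. \cite{pw20} counted zeros of the likelihood gradient by complex analysis, and \cite{pw21} used Laguerre functions to perturb a gamma prior. The localization of reproducing kernels is in the spirit of \cite{lubinsky}. A logarithmic horizon is also known in the prediction of unseen species \citep{osw}. The new step is a lower bound on the likelihood gradient that is precise enough for the number of its zeros to match the degree of the quadrature.

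Section 2 states the formula for the regret, and Section 3 describes the atoms. Section 4 makes the comparison with the Jeffreys prior and gives a modification that removes the loss. Section 5 discusses the scope of the results. Section 6 contains the proofs, and the lemmas used there are proved in the Appendix.

\section{Predictive distribution under the maximum likelihood prior}

Let $\lambda_1,\dots,\lambda_d$ be independent with an unknown distribution $G$. For a distribution $H$ on $[0,\infty)$, put
$$f_{H,t}(k)=\int\Po(k\mid t\lambda)\,H(\du\lambda),\qquad
p_H(y_i\mid x_i)=\frac{\int\Po(x_i\mid r\lambda)\Po(y_i\mid s\lambda)\,H(\du\lambda)}{f_{H,r}(x_i)}.$$
The Bayes risk is minimized by $\prod_ip_G(y_i\mid x_i)$. The excess Bayes risk of $q$ is its regret,
$$\Reg(q)=\E\log\frac{\prod_ip_G(y_i\mid x_i)}{q(y;x)}.$$
Let $\hat G$ maximize $\prod_if_{H,r}(x_i)$ over all $H$. It exists and is unique \citep{simar}. We consider
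$$\hat p(y\mid x)=\prod_{i=1}^dp_{\hat G}(y_i\mid x_i).$$
If $x=0$, then $\hat G$ is the point mass at zero, and we use $p_{\mathrm J}$ instead so that the risk is finite. The following proposition collects classical facts \citep{simar,lindsay83}.

\begin{proposition}\label{p1}
Let $x\ne0$ have largest entry $x_{\max}$, mean $\bar x$ and empirical frequencies $\bar f(k)$. Put
$$h(k)=\frac{\bar f(k)}{f_{\hat G,r}(k)}-1,\qquad Q(\lambda)=\sum_{k\ge0}h(k)\Po(k\mid r\lambda).$$
Then $Q\le0$ on $[0,\infty)$, with equality on the support of $\hat G$. The support is a finite subset of $[0,x_{\max}/r]$, the mean of $\hat G$ is $\bar x/r$, and $|h|\le3\sqrt{1+x_{\max}}$.
\end{proposition}

We write $\Gamma(\beta,\alpha)$ for the gamma distribution with shape $\beta$ and rate $\alpha$.

\begin{definition}
A prior $G$ has a gamma tail of rate $\alpha>0$ if it has a positive continuous density $\rho$ on $[0,\infty)$ with respect to some $G_0=\Gamma(\beta,\alpha)$, and there is $\rho_\infty>0$ such that $\rho(\lambda)=\rho_\infty+O(\lambda^{-m})$ as $\lambda\to\infty$, for every $m$.
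\end{definition}

All gamma priors qualify, including those of \cite{li}. On a compact subinterval of $(0,\infty)$, the density may have any positive continuous shape. We keep $G$ and $r$ fixed, and define
$$\gamma=\operatorname{arsinh}\sqrt{\alpha/r},\qquad \omega=\frac{\sinh\gamma\cosh\gamma}{\gamma},\qquad
\Psi(w)=-\sum_{j\ge1}\log(1-e^{-jw})\quad(w>0).$$
The function $\Psi$ decreases from $\infty$ to $0$, and $\Psi(w)\sim\pi^2/(6w)$ as $w\to0$. Our main result is the following.

\begin{theorem}\label{t1}
If $G$ has a gamma tail of rate $\alpha$, then as $d\to\infty$, uniformly in $s>0$,
$$\frac{\Reg(\hat p)}{d}=(1+o(1))\,\Psi\Big(\frac{\omega r\log d}{r+s}\Big)+o(1).$$
\end{theorem}

Thus the regret per coordinate vanishes if and only if $s=o(\log d)$. It converges to $\Psi(\omega/\tau)$ if $s/(r\log d)\to\tau\in(0,\infty)$. If $s/\log d\to\infty$, it is asymptotic to
$$\frac{\pi^2s}{6\omega r\log d}.$$
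This is linear in $s$, whereas the whole risk of $p_{\mathrm J}$ per coordinate is below $0.52\log(1+s/r)$ \citep{li}. The limit depends on $G$ only through $\alpha$.

\section{The atoms of the maximum likelihood prior}

We use the variance-stabilizing coordinate $\theta=2\sqrt\lambda$, and keep the same symbols for distributions of $\lambda$ and of $\theta$. Let $g$ be the density of $\theta$ under $G$. Let $\theta_1<\theta_2<\cdots$ be the atoms of $\hat G$, with masses $\pi_1,\pi_2,\dots$. Put
$$\Delta=\frac{2\pi}{\sqrt{\omega r\log d}},\qquad \lambda_*=\cosh\Big(\frac{\gamma}{16}\Big)\frac{\log d}{\omega r\gamma^2}.$$

\begin{theorem}\label{t2}
Let $G$ have a gamma tail of rate $\alpha$. There are sets $E_d$ of samples, of probability $1-O((\log d)^{-10})$, on which the following hold uniformly.
\begin{enumerate}
\item[(i)] The number of atoms of $\hat G$ with $\lambda\le\lambda_*$ is $\dfrac{\log d}{4\gamma}+O(\log\log d)$.
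\item[(ii)] Any fixed compact interval $\Theta\subset(0,\infty)$ of length $|\Theta|>0$ contains $(1+o(1))|\Theta|/\Delta$ of the points $\theta_i$. All but $o(1/\Delta)$ of them satisfy
$$\theta_{i+1}-\theta_i=(1+o(1))\Delta,\qquad \pi_i=(1+o(1))g(\theta_i)\Delta.$$
\end{enumerate}
\end{theorem}

The spacing does not adapt to $g$, which affects only the masses. Exposure $r+s$ determines $\theta$ with a standard error of about $(r+s)^{-1/2}$. The lattice becomes visible when this is comparable to $\Delta$, which explains the scale in Theorem~\ref{t1}.

\section{Comparison with the predictive distribution under Jeffreys prior}

Given $x_i=k$, the Jeffreys posterior is $\Gamma(k+1/2,r)$. Write $G(\cdot\mid k)$ for the posterior under $G$, and put
$$J(G)=\sum_kf_{G,r}(k)\,D\big(G(\cdot\mid k),\Gamma(k+1/2,r)\big).$$

\begin{theorem}\label{t3}
Let $G$ have a gamma tail of rate $\alpha$, and let $s/(r\log d)\to\tau\in(0,\infty)$. Then
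$$\frac{\Reg(\hat p)-\Reg(p_{\mathrm J})}{d}\to\Psi(\omega/\tau)-J(G).$$
The equation $\Psi(\omega/\tau_*)=J(G)$ has a unique solution $\tau_*\in(0,\infty)$. For large $d$, the Bayes risk of $\hat p$ is smaller than that of $p_{\mathrm J}$ if $\tau<\tau_*$, and larger if $\tau>\tau_*$.
\end{theorem}

For $G=\Gamma(1/2,\alpha)$, we have $J(G)=\frac{r+\alpha}{2\alpha}\log(1+\frac\alpha r)-\frac12$. If $\alpha=r/2$, so that the mean observed count is one, then $\omega\approx1.315$, $J(G)\approx0.108$ and $\tau_*\approx0.56$. Beyond this horizon $\hat p$ is worse than a method that does not pool the coordinates at all. In contrast, the predictive distributions of \cite{li} improve on $p_{\mathrm J}$ at every horizon.

Theorem~\ref{t2} also suggests a remedy that needs no bandwidth. Let $\tilde G$ spread each mass $\pi_i$ uniformly over $[\theta_i,\theta_{i+1}]$, using an interval of length one for the last atom. For $0<\epsilon<1$, put
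$$\tilde p_\epsilon(y\mid x)=\prod_{i=1}^d\big\{(1-\epsilon)p_{\tilde G}(y_i\mid x_i)+\epsilon\,p_{\mathrm J}(y_i\mid x_i)\big\}.$$

\begin{theorem}\label{t4}
If $G$ has a gamma tail, then $\tilde G\to G$ in total variation, in probability, and
$$\limsup_{d\to\infty}\ \sup_{s>0}\frac{\Reg(\tilde p_\epsilon)}{d}\le-\log(1-\epsilon).$$
\end{theorem}

\section{Discussion}

This study gives the asymptotic regret of the maximum likelihood empirical Bayesian predictive distribution and the horizon at which it falls behind the Jeffreys prior. By Theorem~\ref{t4}, the loss at a fixed prior is caused entirely by the discreteness of the estimate.

The results have several limits. The expansion parameter is $\log d$, so the constants may be inaccurate for moderate $d$. For $s=o(\log d)$, Theorem~\ref{t1} shows that the regret is $o(d)$ but does not give its order. Theorem~\ref{t2} does not count atoms beyond $\lambda_*$, which are irrelevant to the regret. We also do not address the finite-sample question of \cite{li} for the one-parameter gamma family.

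The gamma tail makes our estimates accurate up to powers of $\log d$. Such accuracy is needed because a fixed interval contains only about $\sqrt{\log d}$ atoms. Since $\omega\to1$ as $\alpha\to0$, we conjecture that Theorem~\ref{t1} holds with $\omega=1$ for smooth priors with heavier tails.

\section{Proofs}

By rescaling $\lambda$, we assume $r=1$. Then $\alpha=\sinh^2\gamma$ and $1+\alpha=\cosh^2\gamma$. Put
$$L=\log d,\qquad \kappa=\sinh\gamma\cosh\gamma,\qquad n_*=\frac{L}{2\gamma},$$
so that
$$e^{\gamma n_*}=\sqrt d,\qquad \sqrt{\kappa n_*/2}=\pi/\Delta,\qquad \lambda_*=2n_*\cosh(\gamma/16)/\kappa.$$
The positive constants $c$ and $C$ may change from line to line. They do not depend on $d$, $s$ or the sample, and $d$ is always large. We write $f,f_0,\hat f$ for $f_{G,1},f_{G_0,1},f_{\hat G,1}$. Because $\rho$ is bounded above and below,
\begin{equation}\label{tail}
f(k)\asymp f_0(k)\asymp(1+k)^{\beta-1}(1+\alpha)^{-k}.
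\end{equation}

Let $\nu,\nu_0,\hat\nu$ be the measures $G,G_0,\hat G$ multiplied by $e^{\alpha\lambda}$. Thus $\nu_0$ is proportional to $\lambda^{\beta-1}\du\lambda$. The norm $\|\cdot\|$ is that of $L^2(\nu_0)$ for functions of $\lambda$, and that of $L^2(f_0)$ for functions of $k$. Let $b_j=(\beta)_j/j!$, where $(\beta)_j$ is the rising factorial. The normalized Laguerre polynomials $P_j=(-1)^jb_j^{-1/2}L_j^{(\beta-1)}$ are orthonormal for $\Gamma(\beta,1)$ and satisfy \citep[Section 5.1]{szego}
\begin{gather}
\xi P_j(\xi)=A_{j+1}P_{j+1}(\xi)+(2j+\beta)P_j(\xi)+A_jP_{j-1}(\xi),\qquad A_j=\sqrt{j(j+\beta-1)},\label{rec}\\
\sum_{j\ge0}\sqrt{b_j}P_j(\xi)\zeta^j=(1+\zeta)^{-\beta}e^{\xi\zeta/(1+\zeta)},\qquad|\zeta|<1.\label{gen}
\end{gather}
We define
$$e_j(\lambda)=P_j(2\kappa\lambda)e^{-\kappa\lambda},\qquad
\cH_j=\{P(\lambda)e^{-\kappa\lambda/2}:\ P\text{ a real polynomial of degree}<j\}.$$
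The $e_j$ are orthogonal in $L^2(\nu_0)$ and have equal norms. By \eqref{rec},
\begin{equation}\label{mult}
\|\lambda u\|\le\frac{4j+C}{\kappa}\|u\|\qquad(u\in\cH_j).
\end{equation}

We use five lemmas. The first describes the unbiased estimators of $e^{\alpha\lambda}e_j(\lambda)$.

\begin{lemma}\label{l1}
We have $\sup_{\lambda\ge0}|e_j(\lambda)|\le(j+2)^C$. There is an orthogonal basis $(v_j)$ of $L^2(f_0)$, with $\|v_j\|=\|v_0\|e^{\gamma j}$, such that
$$\sum_kv_j(k)\Po(k\mid\lambda)=e^{\alpha\lambda}e_j(\lambda)\qquad(\lambda\in\mathbb C).$$
Moreover, for some $\delta\in(0,1/12)$ and $M\ge1$ with $M^3<1+\alpha$,
\begin{equation}\label{vb}
|v_j(k)|\le(j+2)^C\min\big\{e^{2\gamma j},\ e^{(4/3-4\delta)\gamma j}M^k,\ e^{\gamma j/2}C^k\big\}.
\end{equation}
\end{lemma}

The second lemma says that $\hat G$ is an approximate quadrature rule up to degree almost $n_*$, while $Q$ behaves like a weighted polynomial of degree about $n_*$.

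\begin{lemma}\label{l2}
There are integers $N=n_*/2+O(\log L)$ and sets $E_d$ of probability $1-O(L^{-10})$ on which the following hold.
\begin{enumerate}
\item[(a)] $0<x_{\max}\le CL$, and $\sum_k(\sqrt{p(k)}-\sqrt{q(k)})^2\le L^C/d$ for all $p,q\in\{f,\bar f,\hat f\}$.
\item[(b)] $|\int u^2\du\hat\nu-\int u^2\du\nu|\le\|u\|^2/L$ for all $u\in\cH_N$.
\item[(c)] $Q(\lambda)=e^{\alpha\lambda}\sum_ja_je_j(\lambda)$ for $\lambda\in\mathbb C$, where
$$d\,|a_j|\le L^C\min\{1,e^{-\gamma(j-n_*)}\}\quad\text{for all }j,$$
and $d\,|a_j|\ge L^{-C}$ for some $j$ with $|j-n_*|\le C\log L$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l3}
If $(a_j)$ satisfies the bounds in Lemma~\ref{l2}(c), then $F=\sum_ja_jP_j$ has at most $n_*+O(\log L)$ zeros in $[0,2\kappa\lambda_*]$, counted with multiplicity.
\end{lemma}

\begin{lemma}\label{l4}
Let $N'\le N$ and $N'=N-O(\log L)$. On $E_d$, let $\hat K$ be the reproducing kernel of $\cH_{N'}$ for the inner product of $L^2(\hat\nu)$. Uniformly for $\theta,\theta'$ in a compact subset of $(0,\infty)$,
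$$e^{\alpha(\lambda+\lambda')/2}\hat K(\lambda,\lambda')=\frac{\sinc((\theta-\theta')/\Delta)+o(1)}{\Delta\sqrt{g(\theta)g(\theta')}},\qquad \sinc w=\frac{\sin\pi w}{\pi w}.$$
\end{lemma}

\begin{lemma}\label{l5}
Uniformly on $E_d$, $\hat G\to G$ weakly. Fix $C_1>0$ and put $\theta_*=C_1\sqrt{\log L}$. For each sample in $E_d$ there is a random pair $(\theta,\theta')$ such that $\theta\sim G$, the law of $\theta'$ is at most $C\hat G$, and
$$0\le\theta'-\theta\le C\Delta\ \text{ if }\theta\le\theta_*,\qquad \theta'\in[1,2]\ \text{ if }\theta>\theta_*.$$
\end{lemma}

\noindent\textbf{Proof of Proposition~\ref{p1}.}
The derivative of the average log-likelihood at $\hat G$ toward the point mass at $\lambda$ is $Q(\lambda)$, so $Q\le0$. As $\int Q\,\du\hat G=0$, equality holds on the support. The analytic function $Q+1$ is a nonnegative combination of the $\Po(k\mid\lambda)$ with $k\le x_{\max}$, and it decreases strictly beyond $x_{\max}$. This gives the claim about the support. At every atom $\lambda Q'(\lambda)=0$, and integration against $\hat G$ gives $\bar x-\int\lambda\,\du\hat G=0$. Finally, $Q(k)\le0$ implies $1+h(k)\le1/\Po(k\mid k)\le3\sqrt{1+k}$, while $h=-1$ beyond $x_{\max}$. \qed

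\medskip
\noindent\textbf{Proof of Theorem~\ref{t2}.}
We work on $E_d$. Write $\hat\lambda_i=\theta_i^2/4$ and $I=\{i:\hat\lambda_i\le\lambda_*\}$. Each positive atom is a zero of $Q$ of multiplicity at least two. Lemmas~\ref{l2}(c) and \ref{l3} therefore give
\begin{equation}\label{upper}
|I|\le n_*/2+O(\log L).
\end{equation}

Let $N'=N-m$, where $m$ is an integer of order $\log L$ chosen below. Consider the matrix
$$\Pi_{ij}=\sqrt{\pi_i\pi_j}\,e^{\alpha(\hat\lambda_i+\hat\lambda_j)/2}\hat K(\hat\lambda_i,\hat\lambda_j).$$
It is an orthogonal projection, and its rank is $N'$ by Lemma~\ref{l2}(b). Hence $0\le\Pi_{ii}\le1$ and $\sum_i\Pi_{ii}=N'$. If $u\in\cH_{N'}$ and $\int u^2\du\hat\nu=1$, then $\|u\|\le C$ and $\lambda^mu\in\cH_N$. By Lemma~\ref{l2}(b) and \eqref{mult},
$$\int_{\lambda>\lambda_*}u^2\du\hat\nu\le\lambda_*^{-2m}\int(\lambda^mu)^2\du\hat\nu\le C\Big(\frac{4N+C}{\kappa\lambda_*}\Big)^{2m}.$$
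The ratio in parentheses tends to $1/\cosh(\gamma/16)<1$, so we can choose $m$ to make the right side at most $L^{-2}$. Summing over an orthonormal basis gives $\sum_{i\notin I}\Pi_{ii}\le1$. Thus $|I|\ge N'-1$, which proves (i). Together with \eqref{upper}, we also obtain
\begin{equation}\label{defect}
\sum_{i\in I}(1-\Pi_{ii})=O(\log L).
\end{equation}

For $\theta_i\in\Theta$, Lemma~\ref{l4} gives $\Pi_{ii}=(1+o(1))\pi_i/(g(\theta_i)\Delta)$. By weak convergence,
$$\sum_{\theta_i\in\Theta}\Pi_{ii}=\frac{1+o(1)}\Delta\int_\Theta\frac{\du\hat G}{g}=(1+o(1))\frac{|\Theta|}{\Delta}.$$
Since $1/\Delta\asymp\sqrt L$, \eqref{defect} shows that the number of atoms in $\Theta$ has the same asymptotics. It also shows that $\Pi_{ii}\ge1-L^{-1/4}$ for all but $O(L^{1/4}\log L)$ of them, which proves the formula for $\pi_i$.

Suppose that two consecutive atoms in $\Theta$ satisfy this lower bound. From $\Pi^2=\Pi$ we get $\Pi_{i,i+1}^2\le\Pi_{ii}(1-\Pi_{ii})=o(1)$. Lemma~\ref{l4} then gives $\sinc((\theta_{i+1}-\theta_i)/\Delta)=o(1)$, so $\theta_{i+1}-\theta_i\ge(1-o(1))\Delta$. There are $(1+o(1))|\Theta|/\Delta$ such gaps, and their total length is at most $|\Theta|$. Hence all but $o(1/\Delta)$ of them have length $(1+o(1))\Delta$. \qed

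\medskip
\noindent\textbf{Proof of Theorem~\ref{t1}.}
We first show that, uniformly on $E_d$ and in $t\ge1$,
\begin{equation}\label{marg}
D(f_{G,t},f_{\hat G,t})=\Psi(\omega L/t)+o(1+t/L).
\end{equation}
Fix any sequence of samples in $E_d$ and any sequence of values $t$. Put $\sigma=1/(\Delta\sqrt t)$, so that $\omega L/t=4\pi^2\sigma^2$. Passing to a subsequence, we assume that $\sigma$ converges in $[0,\infty]$. Let $Z\sim f_{G,t}$ and $R=f_{\hat G,t}(Z)/f_{G,t}(Z)$. Then $\E R=1$, and the left side of \eqref{marg} is $-\E\log R$.

\emph{Uniform integrability.}
Choose $C_1$ so that $\int_{\theta>\theta_*}(1+\lambda)^4\du G\le L^{-4}$. Take the pair in Lemma~\ref{l5}, and given the pair let $Z\sim\Po(t\lambda)$. By Jensen's inequality,
$$-\log R\le C+\E(\Lambda\mid Z),\qquad \Lambda=\log\frac{\Po(Z\mid t\lambda)}{\Po(Z\mid t\lambda')}.$$
Given the pair, $\Lambda$ has mean $t\{\lambda\log(\lambda/\lambda')-\lambda+\lambda'\}$ and variance $t\lambda\log^2(\lambda'/\lambda)$. If $\theta'\ge\theta$, both lie between $0$ and $t(\theta'-\theta)^2$. If $\theta>\theta_*$, the conditional second moment is at most $Ct^2(1+\lambda)^4$. Therefore $\E\Lambda^2\le C(1+t/L)^2$. Since also $(\log R)_+^2\le R$, the variables $\log R/(1+t/L)$ have bounded second moments. It remains to find their limit in distribution.

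Call an atom regular if it satisfies the two relations in Theorem~\ref{t2}(ii). We argue on a fixed interval $\Theta$ and then let $\Theta$ increase to $(0,\infty)$.

\emph{Case 1: $\sigma\to\infty$.}
Spread the mass of each regular atom uniformly over the gap to its right. The resulting density converges to $g$ in measure on $\Theta$. Moving $\theta$ by at most $2\Delta$ changes $\Po(t\theta^2/4)$ by $O(\sqrt t\Delta)=o(1)$ in total variation. Hence $\E|R-1|\to0$, and $\E\log R\to0$, as required.

In the other cases $t\ge cL$. Put $\hat\theta=2\sqrt{Z/t}$. For $\hat\theta\in\Theta$ we have $f_{G,t}(Z)=(1+o(1))g(\hat\theta)/\sqrt{tZ}$, and the possible values of $\hat\theta$ have spacing $(1+o(1))/\sqrt{tZ}=o(\Delta)$. By Theorem~\ref{t2}, the relative position $U\in[0,1)$ of $\hat\theta$ between its neighboring atoms is asymptotically uniform. Moreover, any fixed number of atoms on each side of $\hat\theta\in\Theta$ are regular, except with probability $o(1)$. By Stirling's formula, a regular atom at $\hat\theta+w\Delta$, with $w$ bounded, contributes to $R$ the amount
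\begin{equation}\label{contrib}
\frac{1+o(1)}{\sqrt{2\pi}\sigma}\exp\Big(-(1+o(1))\frac{w^2}{2\sigma^2}\Big).
\end{equation}

\emph{Case 2: $\sigma$ has a finite positive limit.}
Put $q=e^{-2\pi^2\sigma^2}$. Poisson summation and Jacobi's triple product give
$$\vartheta(w):=\sum_{j\in\mathbb Z}\frac{e^{-(w-j)^2/(2\sigma^2)}}{\sqrt{2\pi}\sigma}
=\prod_{j\ge1}(1-q^{2j})\,\big|1+q^{2j-1}e^{2\pi\mathrm iw}\big|^2.$$
By \eqref{contrib}, $(\vartheta(U)-R)_+\to0$ in probability, and hence in mean. Because $\E R=1$ and $\E\vartheta(U)\to1$, it follows that $\E|R-\vartheta(U)|\to0$. As $\vartheta$ is bounded away from zero,
$$-\E\log R=-\int_0^1\log\vartheta(w)\,\du w+o(1)=-\sum_{j\ge1}\log(1-q^{2j})+o(1),$$
which is \eqref{marg}.

\emph{Case 3: $\sigma\to0$.}
Put $V=\min(U,1-U)$. The nearest atom gives $-2\sigma^2\log R\le V^2+o(1)$ by \eqref{contrib}. For the reverse inequality, fix $w\in(0,1/2)$. Let $S$ be the set of values $z$ of $Z$ for which $\hat\theta$ lies in $\Theta$ at distance at least $w\Delta$ from every atom. For $z\in S$ and every $\mu=t\hat\lambda_i$,
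$$z\log(z/\mu)-z+\mu\ge(1-o(1))\frac{w^2}{2\sigma^2},$$
because the left side is monotone in $\mu$ on each side of $z$. The Chernoff bound gives
$$\E(R;\,Z\in S)=\sum_{z\in S}f_{\hat G,t}(z)\le2e^{-(1-o(1))w^2/(2\sigma^2)}.$$
By Markov's inequality, $-2\sigma^2\log R\ge w^2-o(1)$ on $\{Z\in S\}$, except with probability $o(1)$. Since $w$ is arbitrary, $-2\sigma^2\log R-V^2\to0$ in probability. Thus $-\E\log R\sim1/(24\sigma^2)\sim\Psi(4\pi^2\sigma^2)$. This completes the proof of \eqref{marg}.

\emph{Passage to the regret.}
Let $D_k$ be the K--L divergence from $p_G(\cdot\mid k)$ to the predictive distribution used for a coordinate with count $k$. Conditioning on $x$ gives
\begin{equation}\label{regsum}
\Reg(\hat p)/d=\E\sum_k\bar f(k)D_k.
\end{equation}
If $x\ne0$, Proposition~\ref{p1} shows that $\hat G$ puts mass at least $\bar x/(2x_{\max})\ge1/(2d)$ on $[1/(2d),x_{\max}]$. Let $H$ be $\hat G$ conditioned on this interval. Then
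$$p_{\hat G}(l\mid k)\ge\frac1{2d}\int\Po(k\mid\lambda')\Po(l\mid s\lambda')\,H(\du\lambda').$$
Convexity of $D$, Jensen's inequality and $\E(\lambda^2\mid k)\le C(1+k)^2$ now give
\begin{equation}\label{crude}
D_k\le C(1+s)(1+k)^2(L+x_{\max}).
\end{equation}
The same bound holds for $D_0$ when $x=0$. By \eqref{tail}, $\E x_{\max}^6\le CL^6$. By the Cauchy--Schwarz inequality, the complement of $E_d$ therefore contributes $O((1+s)L^{-2})$ to \eqref{regsum}.

On $E_d$, take $k_0$ to be a large multiple of $\log L$. By Lemma~\ref{l2}(a), \eqref{tail} and \eqref{crude}, we have $\sum_{k>k_0}(\bar f(k)+f(k))D_k=O((1+s)L^{-2})$, and $\bar f(k)=(1+o(1))f(k)$ uniformly for $k\le k_0$. Since $D_k\ge0$,
$$\sum_k\bar f(k)D_k=(1+o(1))\sum_kf(k)D_k+O((1+s)L^{-2}).$$
The law of $x_i$ given $x_i+y_i$ does not depend on the prior, so the chain rule gives
$$\sum_kf(k)D_k=D(f_{G,1+s},f_{\hat G,1+s})-D(f,\hat f).$$
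We apply \eqref{marg} with $t=1+s$ and with $t=1$. The theorem follows because $1+\Psi(\omega L/t)\asymp1+t/L$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{t3}.}
The divergence $J_k=D(G(\cdot\mid k),\Gamma(k+1/2,1))$ is positive because the two posteriors have different tails. It is $O(1+k)$ because $\rho$ is bounded above and below. Hence $0<J(G)<\infty$. By data processing, $D(p_G(\cdot\mid k),p_{\mathrm J}(\cdot\mid k))\le J_k$. As $s\to\infty$, the laws of $y_i/s$ under these two predictive distributions converge weakly to the two posteriors. By lower semicontinuity, the divergence tends to $J_k$. Thus $\Reg(p_{\mathrm J})/d\to J(G)$, and the claims follow from Theorem~\ref{t1}. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{t4}.}
By Theorem~\ref{t2}(ii), the density of $\tilde G$ converges to $g$ in measure on compact intervals, uniformly on $E_d$. Scheff\'e's lemma gives convergence in total variation. For fixed $k$, let $g_k,\tilde g_k,g_k^{\mathrm J}$ be the posterior densities under $G$, $\tilde G$ and the Jeffreys prior. Then $\tilde g_k\to g_k$ in $L^1$. Formula \eqref{regsum} applies to $\tilde p_\epsilon$, and for every $s$ data processing gives
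$$D_k\le\int g_k\log\frac{g_k}{(1-\epsilon)\tilde g_k+\epsilon g_k^{\mathrm J}}\le J_k-\log\epsilon.$$
The integrand is bounded above by the integrable function $g_k\log(g_k/(\epsilon g_k^{\mathrm J}))$. By Fatou's lemma, the integral is at most $-\log(1-\epsilon)+o(1)$ on $E_d$. Since $\E\bar f(k)=f(k)$ and $\sum_kf(k)J_k<\infty$, the claim follows. \qed

\begin{appendices}

\section{Proof of Lemma~\ref{l1}}

By \eqref{gen},
$$\sum_j\sqrt{b_j}e_j(\lambda)\zeta^j=(1+\zeta)^{-\beta}\exp\Big(-\kappa\lambda\frac{1-\zeta}{1+\zeta}\Big).$$
For $\lambda\ge0$ and $|\zeta|<1$, the exponential has modulus at most one. Cauchy's estimate on $|\zeta|=1-1/(j+2)$ gives the bound on $e_j$.

Define $v_j(k)$ by
\begin{equation}\label{vgen}
\sum_j\sqrt{b_j}v_j(k)\zeta^j=(1+\zeta)^{-\beta}z(\zeta)^k,\qquad
z(\zeta)=1+\alpha-\kappa\frac{1-\zeta}{1+\zeta}=\cosh\gamma\,\frac{e^{-\gamma}+e^\gamma\zeta}{1+\zeta}.
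\end{equation}
The unbiasedness identity follows from $\sum_kz^k\Po(k\mid\lambda)=e^{\lambda(z-1)}$. Since $\sum_kf_0(k)z^k=(\alpha/(1+\alpha-z))^\beta$, for small $\zeta,\zeta'$ we have
$$\sum_kf_0(k)\frac{z(\zeta)^kz(\zeta')^k}{(1+\zeta)^\beta(1+\zeta')^\beta}
=\Big(\frac{\tanh^2\gamma}{1-e^{-2\gamma}}\Big)^\beta(1-e^{2\gamma}\zeta\zeta')^{-\beta}.$$
Comparing coefficients gives the orthogonality and the norms. If $v\in L^2(f_0)$ is orthogonal to every $v_j$, then $\sum_kf_0(k)v(k)z^k$ vanishes near $z(0)\in(0,1)$, so $v=0$. Thus the $v_j$ form a basis.

The map $z$ sends the circles $|\zeta|=e^{-2\gamma}$ and $|\zeta|=e^{-\gamma}$ to the circles with diameters $[0,1]$ and $[-\cosh\gamma,\cosh\gamma]$. Hadamard's three-circle theorem gives $\max|z|<(\cosh\gamma)^{2/3}=(1+\alpha)^{1/3}$ on $|\zeta|=e^{-4\gamma/3}$. The inequality is strict because $z$ is not a multiple of a power of $\zeta$. It therefore persists on $|\zeta|=e^{-(4/3-4\delta)\gamma}$ for small $\delta$. Cauchy's estimate in \eqref{vgen}, at the radii $e^{-2\gamma}$, $e^{-(4/3-4\delta)\gamma}$ and $e^{-\gamma/2}$, proves \eqref{vb}. \qed

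\section{Proof of Lemma~\ref{l2}}

Sums without an index are over $k\ge0$. The main point is the lower bound in (c). To prove it, we construct a statistic whose sampling noise is much larger than any value that $\hat G$ can assign to its mean.

\emph{Step 1: proof of (a).}
Put $k_*=(1+\delta)L/\log(1+\alpha)$. By \eqref{tail}, $0<x_{\max}\le k_*$ with probability $1-O(d^{-c})$. On this event,
$$D(\bar f,\hat f)\le D(\bar f,f)\le\sum_{k\le k_*}\frac{(\bar f(k)-f(k))^2}{f(k)}+\sum_{k>k_*}f(k).$$
The right side has mean $O(L/d)$, so it is at most $L^{11}/d$ with probability $1-O(L^{-10})$. The squared Hellinger distance is bounded by $D$, and (a) follows. We call the intersection of these two events $E_d'$.

We record some consequences on $E_d'$. Put $\eta=\hat f^{1/2}-f^{1/2}$, so that
\begin{equation}\label{eta}
\hat f-f=2\sqrt f\,\eta+\eta^2,\qquad\sum\eta^2\le L^C/d.
\end{equation}
Proposition~\ref{p1} gives $|h|\le C\sqrt L$. Also, $\hat fh^2=(\bar f^{1/2}-\hat f^{1/2})^2(1+\sqrt{1+h})^2$ and $f\le2\hat f+2\eta^2$. Hence
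\begin{equation}\label{hnorm}
\sum(f+\hat f)h^2\le L^C/d.
\end{equation}

\emph{Step 2: proof of (b).}
For $j\le n_*$, Lemma~\ref{l1} and \eqref{eta} give
$$\Big|\int e_j\du\hat\nu-\int e_j\du\nu\Big|=\Big|\sum(\hat f-f)v_j\Big|
\le L^C\Big(\frac{e^{\gamma j}}{\sqrt d}+\frac{e^{2\gamma j}}{d}\Big)\le2L^Ce^{-\gamma(n_*-j)}.$$
If $u\in\cH_N$ and $2N\le n_*$, then $u^2$ is a linear combination of the $e_j$ with $j<2N$. Its coefficients are at most $C\|u\|^2\sup|e_j|\le L^C\|u\|^2$ in absolute value. Thus (b) holds for $N=\lfloor n_*/2-C_2\log L\rfloor$ with a large constant $C_2$. This $N$ is not random.

\emph{Step 3: the upper bounds in (c).}
Expand $h=\sum_ja_jv_j$. For every complex $\lambda$, the functional $v\mapsto\sum v(k)\Po(k\mid\lambda)$ is bounded on $L^2(f_0)$. This gives the series for $Q$. By \eqref{hnorm},
$$|a_j|\le L^Cd^{-1/2}e^{-\gamma j}=L^Cd^{-1}e^{-\gamma(j-n_*)}.$$
Next, $Q\le0$ and $\sum\hat fh=0$. By \eqref{eta} and \eqref{hnorm},
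$$\int|Q|\,\du G=\sum(\hat f-f)h\le L^C/d.$$
Since $a_j\|e_j\|^2=\int Qe_j\,\du G_0$, we obtain $|a_j|\le L^C/d$ for $j\le n_*$.

\emph{Step 4: the statistic.}
Let $m=O(\log L)$ be an even integer, to be chosen. Define the nonrandom functions
$$u(\lambda)=P_{N-1}(\kappa\lambda)e^{-\kappa\lambda/2},\qquad
\chi(\lambda)=u(\lambda)^2\Big(1-\frac\lambda{k_*}\Big)^m=\sum_{j\le2N+m}\chi_je_j(\lambda),\qquad v=\sum_j\chi_jv_j.$$
The norm $\|u\|$ is a constant, and \eqref{mult} gives $\int\chi\,\du\nu_0\le C^{m+1}$. Hence $|\chi_j|\le L^C$ and $0\le\sum fv\le L^C$. On $E_d'$ the support of $\hat G$ lies in $[0,k_*]$, so (b) gives
\begin{equation}\label{fit}
0\le\sum\hat fv=\int\chi\,\du\hat\nu\le\int u^2\du\hat\nu\le C.
\end{equation}

We claim that $m$ can be chosen so that
\begin{equation}\label{vlarge}
\|v\|\ge L^{11}\sqrt d.
\end{equation}
By \eqref{tail}, $|v(k)|\le C\|v\|(1+k)\cosh^k\gamma$. Insert this into $\sum v(k)\Po(k\mid\lambda)=e^{\alpha\lambda}\chi(\lambda)$ at the negative point $\lambda=-\xi/\kappa$. Since $(1+\alpha+\cosh\gamma)/\kappa-1=2/(e^\gamma-1)$, we get
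\begin{equation}\label{neg}
\|v\|\ge\frac c{1+\xi}\Big(P_{N-1}(-\xi)e^{-\xi/(e^\gamma-1)}\Big)^2\Big(1+\frac\xi{\kappa k_*}\Big)^m\qquad(\xi>0).
\end{equation}
The explicit formula $|P_j(-\xi)|=\sqrt{b_j}\sum_{i=0}^j\binom ji\xi^i/(\beta)_i$ gives $|P_j(-\xi)|\le C\sqrt{b_j}e^{3\sqrt{j\xi}}$ and
$$\int_0^\infty|P_j(-\xi)|e^{-\xi/(e^\gamma-1)}\xi^{\beta-1}\du\xi=\sqrt{b_j}\,\Gamma(\beta)(e^\gamma-1)^\beta e^{\gamma j}.$$
By the first of these, the part of the integral outside $[cj,Cj]$ is negligible for small $c$ and large $C$. Hence $|P_j(-\xi)|e^{-\xi/(e^\gamma-1)}\ge j^{-C}e^{\gamma j}$ at some $\xi\in[cj,Cj]$. With $j=N-1$, \eqref{neg} becomes $\|v\|\ge L^{-C}\sqrt d\,(1+c)^m$, where the constants do not depend on $m$. This proves \eqref{vlarge} for a suitable $m=O(\log L)$.

We have $|\chi_j|\le C\|v\|e^{-\gamma j}$, $|\chi_j|\le L^C$ and $2N+m=n_*+O(\log L)$. The three bounds in \eqref{vb} therefore yield
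\begin{equation}\label{vthree}
|v(k)|\le\min\big\{L^C\|v\|d^{1/2},\ \|v\|d^{1/6-\delta}M^k,\ L^Cd^{1/4}C^k\big\}.
\end{equation}
In particular, $\sum f|v|^3\le C\|v\|^3d^{1/2-3\delta}$. The variance of $v(x_1)$ is at least $c\|v\|^2$, because its mean is at most $L^C$. By the Berry--Esseen theorem,
$$\Pr\Big(\Big|\sum\bar fv\Big|\le L^{-10}\|v\|/\sqrt d\Big)\le CL^{-10}+Cd^{-3\delta}.$$
Let $E_d$ be $E_d'$ with this event removed. On $E_d$, \eqref{fit} and \eqref{vlarge} give
\begin{equation}\label{resid}
\Big|\sum\hat fhv\Big|=\Big|\sum(\bar f-\hat f)v\Big|\ge\tfrac12L^{-10}\|v\|/\sqrt d.
\end{equation}

\emph{Step 5: the lower bound in (c).}
We replace $\hat f$ on the left of \eqref{resid} by $f$, using \eqref{eta}. By H\"older's inequality and \eqref{hnorm},
$$\sum\sqrt f\,|\eta hv|\le\Big(\sum\eta^2\Big)^{1/2}\Big(\sum fh^6\Big)^{1/6}\Big(\sum f|v|^3\Big)^{1/3}\le L^C\|v\|d^{-1/2-\delta}.$$
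To bound $\sum\eta^2|hv|$, split it at $k_1=(1+2\delta)L/\log(1+\alpha)$. For $k\le k_1$, the second bound in \eqref{vthree} gives $|v(k)|\le\|v\|d^{1/2-\delta/3}$. For $k>k_*$ we have $\bar f(k)=0$, so $\hat f(k)\le L^C/d$ by (a). Moreover, $\hat f(k+1)\le\hat f(k)k_*/(k+1)$, because $\hat G$ is supported in $[0,k_*]$. Iterating from $k_*$ and using \eqref{tail}, we obtain
$$\sum_{k>k_1}\eta(k)^2\le\sum_{k>k_1}\big(\hat f(k)+f(k)\big)\le d^{-1-c}.$$
With the first bound in \eqref{vthree} for $k>k_1$, this gives $\sum\eta^2|hv|\le\|v\|d^{-1/2-c}$.

Next we replace $f$ by $\rho_\infty f_0$. The ratio $f(k)/f_0(k)$ is the mean of $\rho$ under $\Gamma(k+\beta,1+\alpha)$. Hence $f(k)/f_0(k)-\rho_\infty$ decays faster than every power of $k$. For $k\le\sqrt L$, \eqref{vlarge} and the third bound in \eqref{vthree} give $|v(k)|\le d^{-1/5}\|v\|$. Thus, for every fixed $B$,
$$\Big|\sum(f-\rho_\infty f_0)hv\Big|\le\|h\|\,\|(f/f_0-\rho_\infty)v\|=O\big(L^{-B}\|v\|/\sqrt d\big).$$

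It follows that $|\sum f_0hv|\ge cL^{-10}\|v\|/\sqrt d$. Since $v$ lies in the span of the $v_j$ with $j\le2N+m$, one of these indices satisfies $|a_j|e^{\gamma j}\ge L^{-11}/\sqrt d$. The bound $|a_j|\le L^C/d$ from Step 3 forces $j\ge n_*-C\log L$. The bound $j\le2N+m$ gives $d\,|a_j|\ge L^{-C}$. \qed

\section{Proof of Lemma~\ref{l3}}

The bounds on $a_j$ and \eqref{gen} show that $F$ is entire. Let $n$ maximize $|a_j|e^{\gamma j/4}$. The hypotheses give $n=n_*+O(\log L)$ and $d\,|a_n|\ge L^{-C}$. Consequently,
\begin{equation}\label{aratio}
|a_j/a_n|\le L^C\min\{1,e^{-\gamma(j-n)}\},\qquad |a_j/a_n|\le e^{-\gamma(j-n)/4}.
\end{equation}
Put
$$\xi=n(2+\phi+\phi^{-1}),\qquad \Phi(\phi)=\frac{F(\xi)}{a_nP_n(\xi)},\qquad e^{\gamma/8}\le|\phi|\le e^{\gamma/2}.$$
The circles in this annulus correspond to ellipses with foci $0$ and $4n$, at distance at least $cn$ from $[0,4n]$. The innermost ellipse reaches $4n\cosh^2(\gamma/16)$, so it encloses $[0,2\kappa\lambda_*]$.

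\emph{Indices near or below $n$.}
Let $j=n+O(\log L)$, and let $\mathbf J$ be the symmetric $j\times j$ tridiagonal matrix of \eqref{rec}, with indices $0,\dots,j-1$. Its eigenvalues are the zeros of $P_j$ and lie in $[0,4j+C]$. Thus $\xi-\mathbf J$ has an inverse of norm $O(1/n)$. By \eqref{rec}, $\xi-\mathbf J$ maps the vector $(P_i(\xi)/P_j(\xi))_{i<j}$ to $(0,\dots,0,A_j)$. It maps $(\phi^{i-j})_{i<j}$ to the same vector, up to an error $O((1+|n-i|)|\phi|^{i-j})$ in entry $i$. The two vectors therefore differ by $O(\log L/L)$ in Euclidean norm. In particular,
\begin{equation}\label{near}
|P_i/P_j|\le C\quad(i<j),\qquad P_j/P_n=\phi^{j-n}\big(1+O(\log^2L/L)\big),
\end{equation}
where the second relation follows by multiplying $O(\log L)$ consecutive ratios.

\emph{Indices above $n$.}
For $i\ge n$, the point $w=\xi/i$ lies in the filled ellipse bounded by $\{2+\phi+\phi^{-1}:|\phi|=e^{\gamma/2}\}$, because this set is convex and contains $0$. The transfer matrix from $(P_i,P_{i-1})$ to $(P_{i+1},P_i)$ is $B(w)+O(1/n)$, where
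$$B(w)=\begin{pmatrix}w-2&-1\\1&0\end{pmatrix}.$$
On the filled ellipse, $B(w)$ has spectral radius at most $e^{\gamma/2}$, so $B(w)^l$ has norm at most $Cle^{\gamma l/2}$. Fix $l$ with $Cle^{\gamma l/2}+1\le e^{3\gamma l/4}$. Over $l$ consecutive indices, $w$ changes by $O(1/n)$. Hence any product of $l$ consecutive transfer matrices has norm at most $e^{3\gamma l/4}$. With \eqref{near}, this gives
\begin{equation}\label{far}
|P_i/P_n|\le Ce^{3\gamma(i-n)/4}\qquad(i\ge n).
\end{equation}

\emph{Counting the zeros.}
By \eqref{aratio}--\eqref{far}, there is a constant $C_3$ such that $|\Phi|\le L^{C_3}$ on the annulus. For a large constant $C_4$, the terms with $|j-n|>C_4\log L$ contribute $o(1)$ to $\Phi$. For the low indices, this follows by applying both parts of \eqref{near} at $j=n-\lfloor C_4\log L\rfloor$. On the circle $|\phi|=e^{\gamma/4}$, the second bound in \eqref{aratio} now gives
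$$\Phi(\phi)=\sum_{|j-n|\le C_4\log L}\frac{a_j}{a_n}\phi^{j-n}+o(1).$$
The mean of $\Phi$ over this circle is $1+o(1)$, so $|\Phi(\phi_0)|\ge1/2$ at some point $\phi_0$ on it.

Let $\mathcal M(t)$ be the mean of $\log|\Phi|$ over $|\phi|=e^t$. The function $C_3\log L-\log|\Phi|$ is nonnegative and superharmonic on the annulus, and it is $O(\log L)$ at $\phi_0$. The harmonic measure from $\phi_0$ has a density bounded below on the inner circle. Hence $\mathcal M(\gamma/8)\ge-C\log L$, while $\mathcal M(\gamma/2)\le C_3\log L$. Let $\mathcal N(t)$ be the number of zeros of $F$ inside the ellipse corresponding to $|\phi|=e^t$. All $n$ zeros of $P_n$ lie inside each of these ellipses. The argument principle and Jensen's formula give
$$\frac{3\gamma}8\big(\mathcal N(\gamma/8)-n\big)\le\int_{\gamma/8}^{\gamma/2}(\mathcal N(t)-n)\,\du t=\mathcal M(\gamma/2)-\mathcal M(\gamma/8)\le C\log L.$$
This proves the lemma. \qed

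\section{Proof of Lemma~\ref{l4}}

Let $K$ be the reproducing kernel of $\cH_{N'}$ in $L^2(\nu_0)$. The density of $\nu_0$ in the coordinate $\theta$ is $w_0(\theta)=e^{\alpha\lambda}g(\theta)/\rho(\lambda)$. Normalize $P_j(\kappa\lambda)e^{-\kappa\lambda/2}$ in $L^2(\nu_0)$ and multiply it by $\sqrt{w_0(\theta)}$. By Fej\'er's formula \citep[Theorem 8.22.1]{szego}, the result is, up to sign,
$$\pi^{-1/2}(\kappa/j)^{1/4}\cos\big(\sqrt{\kappa j}\,\theta-\varphi\big)+O(j^{-3/4}),\qquad\varphi=(2\beta-1)\pi/4,$$
uniformly on compact subsets of $(0,\infty)$. Summing the products over $j<N'$ and comparing the sum with an integral gives
\begin{align}
\sqrt{w_0(\theta)w_0(\theta')}K(\lambda,\lambda')
&=\frac1\pi\int_0^{\sqrt{\kappa N'}}\big\{\cos(\xi(\theta-\theta'))+\cos(\xi(\theta+\theta')-2\varphi)\big\}\du\xi+O(\log L)\notag\\
&=\Delta^{-1}\big\{\sinc((\theta-\theta')/\Delta)+o(1)\big\}.\label{sine}
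\end{align}

Write $K_\lambda=K(\cdot,\lambda)$. Since $\int\sinc^2=1$, \eqref{sine} shows that the probability measure $K_\lambda^2\du\nu_0/\|K_\lambda\|^2$ concentrates at $\lambda$. Because $\rho$ is bounded and continuous,
$$\|(\rho-\rho(\lambda))K_\lambda\|=o(\|K_\lambda\|).$$
Let $W$ be the symmetric operator on $\cH_{N'}$ that represents the inner product of $L^2(\hat\nu)$ in terms of that of $L^2(\nu_0)$. By Lemma~\ref{l2}(b), $W$ is within $1/L$ in operator norm of multiplication by $\rho$ followed by projection onto $\cH_{N'}$. Hence $W^{-1}$ is uniformly bounded, and $\|(W-\rho(\lambda))K_\lambda\|=o(\|K_\lambda\|)$. Therefore $\hat K(\cdot,\lambda)=W^{-1}K_\lambda$ differs from $K_\lambda/\rho(\lambda)$ by $o(\|K_\lambda\|)$ in norm. Taking the inner product with $K_{\lambda'}$ gives
$$\hat K(\lambda,\lambda')=K(\lambda,\lambda')/\rho(\lambda)+o(1/\Delta).$$
By \eqref{sine} and continuity, we may replace $\rho(\lambda)$ by $\sqrt{\rho(\lambda)\rho(\lambda')}$. The lemma follows. \qed

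\section{Proof of Lemma~\ref{l5}}

For real $\xi$, let
$$c_\xi(k)=\frac{H_{2k}(\xi)}{H_{2k}(0)}=\sum_{i=0}^k\frac{k!}{(k-i)!}\frac{(-4\xi^2)^i}{(2i)!},$$
where $H_j$ is the Hermite polynomial. The mean of $c_\xi$ under $\Po(\theta^2/4)$ is $\cos\xi\theta$. Cram\'er's inequality $|H_j(\xi)|\le C\sqrt{2^jj!}\,e^{\xi^2/2}$ \citep[22.14.17]{as} gives $|c_\xi(k)|\le C(1+k)^{1/4}e^{\xi^2/2}$. By Lemma~\ref{l2}(a) and the Cauchy--Schwarz inequality,
\begin{equation}\label{four}
\Big|\int\cos(\xi\theta)\,\du(\hat G-G)\Big|\le d^{-1/5}\qquad\text{for }\xi^2\le L/2.
\end{equation}
The cosine transforms are the characteristic functions of the symmetrized laws of $\theta$. Thus \eqref{four} implies weak convergence.

For a constant $A$ chosen below, put $l=A\sqrt{2/L}$ and $I_j=[jl,(j+1)l)$. Fix $j\ge1$ with $(j-1)l\le\theta_*$. Since $g(\theta)\asymp\theta^{2\beta-1}e^{-\alpha\theta^2/4}$, we have $g\asymp G(I_j)/l$ on $I_j$, and
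\begin{equation}\label{cells}
G(I_i)\le C(1+|i-j|)^CG(I_j)\qquad(i\ge0).
\end{equation}
Indeed, the ratio of the Gaussian factors is bounded when $|i-j|\le L^{1/4}$, and it is always at most $L^C$. For large $d$, these constants do not depend on $A$.

Take a nonnegative Schwartz function $\psi$ with integral one and Fourier transform supported in $[-1,1]$. Put
$$S(\theta)=A(1-4w^2)\psi(Aw),\qquad w=\theta/l-j-1/2.$$
Then $S\le CA$ on $I_j$ and $S\le0$ elsewhere on the real line. Integrate $S$ against the symmetrized $G$. The contribution of $I_j$ is at least $cG(I_j)$. By \eqref{cells} and the decay of $\psi$, the remaining contribution is at most $CG(I_j)/A$ in absolute value. We fix $A$ so large that the integral is at least $cG(I_j)/2$.

The Fourier transform of $S$ is supported in $\{\xi^2\le L/2\}$ and has bounded $L^1$ norm. By \eqref{four}, replacing $G$ by $\hat G$ changes the integral by $O(d^{-1/5})$. As $G(I_j)\ge L^{-C}$, we conclude that $\hat G(I_j)\ge cG(I_j)$. By \eqref{cells}, also $\hat G(I_j)\ge cG(I_{j-1})$.

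Now draw $\theta$ from $G$. If $\theta\le\theta_*$ and $\theta\in I_{j-1}$, draw $\theta'$ from $\hat G$ conditioned on $I_j$. If $\theta>\theta_*$, draw $\theta'$ from $\hat G$ conditioned on $[1,2]$, whose mass is bounded below by weak convergence. This pair has the required properties. \qed

\end{appendices}

\end{document}
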